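# Derandomizing Broadcast Scheduling: The Per-Request Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dependent rounding turns a fractional broadcast schedule into a random 2-speed schedule in which every single request has expected delay at most its fractional delay. The known derandomization preserves only a weighted sum of the delays. We determine how much randomness is needed to keep the guarantee for all requests at once, in the offline model with $n$ unit-size pages.

At speed two, drawing the schedule takes $\log_2\log_2 n\pm O(1)$ random bits in the worst case, independently of the time horizon. More generally, at every integer speed $s\ge2$, a lottery over $\Theta(\lceil \ln n/(s\ln s)\rceil)$ schedules is sufficient and in the worst case necessary. The constant tends to one as $s$ grows, so randomness becomes dispensable at speed $(1+o(1))\ln n/\ln\ln n$. The lotteries can be found in expected time polynomial in the size of the fractional schedule, and deterministically if $s$ is large.

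As an application, suppose that each client has a budget for the total delay of its requests, and that some 1-speed schedule meets all budgets. We meet them at speed $(1+o(1))\ln n/\ln\ln n$. Improving the leading constant is NP-hard.

## 1 Introduction

A randomized rounding preserves the expectation of every variable. It can therefore make a promise to each of many participants simultaneously. A derandomization has to settle for one outcome, and it usually keeps only an aggregate of these promises.

### 1.1 Dependent Rounding for Broadcast Scheduling

In broadcast scheduling, one transmission of a page serves all pending requests for it. An $s$-speed schedule transmits at most $s$ pages per time slot. For the minimum average delay problem, Gandhi, Khuller, Parthasarathy and Srinivasan [8] double a solution of the linear relaxation, cut it into randomly shifted windows, and round the resulting bipartite graph. This gives a 2-speed schedule in which each request has expected delay at most its contribution to the LP value. Speed one cannot achieve this, since the integrality gap is unbounded [3].

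Doerr, Künnemann and Wahlström [7] showed that the random shift can be dropped without harming any request. They also removed the random choices in the rounding, but this second step preserves only the weighted total delay. An individual request may then wait much longer than the LP promised.

Other known guarantees lose something for the individual request as well. The threshold argument of Kalyanasundaram, Pruhs and Velauthapillai [12] is deterministic and applies to each request, but it loses a factor of $s/(s-2)$ at speed $s>2$. The per-user bounds of [8] allow for deviations from the expectation. The algorithms of [2, 3, 4] use less speed and only approximate the average delay. Finally, one can keep all expectations by writing the window graph as a convex combination of matchings. The number of matchings is then bounded in terms of the number of edges, which grows with the time horizon.

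### 1.2 Our Work

We ask how much of the remaining randomness is needed. That is, how short can a list of $s$-speed schedules be, if drawing one of them is to give every request at most its fractional delay in expectation? We are not aware of earlier work on this question.

For $n$ pages and integer $s\ge2$, the worst-case answer is $\Theta(\lceil\ln n/(s\ln s)\rceil)$, with the exact leading constant for $s\to\infty$. In particular, the guarantee of [7, 8] can be had at the same speed with $\log_2\log_2n+O(1)$ random bits, and this is optimal up to the additive constant. (Buchbinder, Naor and Wajc [5] found a doubly logarithmic threshold for a different problem, online matching.)

The obstacle is a request whose LP solution consists of a tiny early broadcast and an almost complete later one. A short list cannot imitate the tiny broadcast. We compensate by *previews*, which are additional transmissions ahead of a concentration of fractional mass, one for each time scale. At speed two there is no obvious room for them. We create room by leaving small gaps between the windows. Here the shift, which the plain analysis does not need, provides the slack that pays for the gaps. The constants of this construction are far too large for practical use.

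For the problem with one delay budget per client, we show that the deterministic threshold $\ln n/\ln\ln n$ is also the threshold for polynomial-time algorithms, unless P = NP.

## 2 Lotteries for the Minimum Average Delay Problem

There are $n\ge2$ pages. A *fractional schedule* consists of numbers $y^p_t\ge0$ for pages $p$ and slots $t=1,\dots,T$, with $\sum_py^p_t\le1$ for all $t$. We write $(t,t+j]$ for the slots $t+1,\dots,t+j$, and call $y^p(I)=\sum_{t\in I}y^p_t$ the *mass* of $p$ in $I$. Laying $y^p_1,y^p_2,\dots$ end to end gives the *axis* of $p$. Intervals of slots correspond to intervals of the axis. For a given length $h$, the *blocks* are the intervals $(ih,(i+1)h]$ with $i\ge0$.

A *request* is any pair $r=(p,t)$ with $y^p((t,T])\ge1$. Its *delay* in a schedule is the least $j\ge1$ such that $p$ is broadcast in slot $t+j$. Schedules may use slots after $T$. The *fractional delay* of $r$ is
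$$f=\sum_{j\ge0}(1-u_j),\qquad\text{where } u_j=\min\{1,\,y^p((t,t+j])\}.$$
This is the contribution of $r$ to the LP value. It equals $E(D)$ for a random variable $D\ge1$ with $\Pr(D\le j)=u_j$.

A *lottery* is a probability distribution on schedules, and its *size* is the size of its support. If $P_j$ is the probability that $p$ is broadcast in $(t,t+j]$, then $r$ has expected delay $\sum_{j\ge0}(1-P_j)$. The lottery *dominates* $y$ if this is at most $f$ for every request.

Let $S^*(n,s)$ be the least $S$ such that every fractional schedule on $n$ pages, of any length, is dominated by a lottery of at most $S$ schedules of speed $s$.

**THEOREM 2.1.** *For all integers $n,s\ge2$,*
$$S^*(n,s)=\Theta\left(\left\lceil\frac{\ln n}{s\ln s}\right\rceil\right).$$
*Moreover, there is a function $\varepsilon(s)\to0$, independent of $n$, such that for all large $s$,*
$$\left\lceil\frac{(1-\varepsilon(s))\ln n}{s\ln s}\right\rceil\le S^*(n,s)\le\left\lceil\frac{(1+\varepsilon(s))\ln n}{s\ln s}\right\rceil .$$
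*The upper bounds are attained by drawing uniformly from a list of schedules. The list can be computed in expected time polynomial in $n$, $T$ and the encoding length of $y$, and deterministically for large $s$.*

Theorem 3.1 gives the upper bound for large $s$, and Theorem 4.1 covers the remaining speeds. The lower bound is Theorem 5.1.

Two cases deserve mention. At speed two, our list has a power of two as its length, so $\log_2\log_2n+O(1)$ coin flips select a schedule. Conversely, $b$ coin flips give at most $2^b$ outcomes. At the other end, the least $s$ with $S^*(n,s)=1$ is $(1+o(1))\ln n/\ln\ln n$.

### 2.1 From Windows to Lotteries

A *window* $w$ consists of a page and of weights $x_w(t)\ge0$ on the slots, of total at most one. The *load* of a slot $t$ is $\sum_wx_w(t)$.

We use bipartite edge weight rounding in its deterministic form [1]: edge weights in $[0,1]$ can be rounded in polynomial time so that each fractional degree moves to its floor or its ceiling. The cutting into pieces below is as in Shmoys and Tardos [14].

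**LEMMA 2.2.** *Given windows with all loads at most an integer $s$, and an integer $S\ge1$, one can compute $S$ schedules of speed $s$ with the following property. For every window $w$ and interval $I$ of slots, the page of $w$ is broadcast in $I$ by at least $Sx_w(I)-2$ of the schedules. If $I$ contains the support of $w$, it is broadcast in $I$ by at least $\lfloor Sx_w(I)\rfloor$ of them.*

*Proof.* Cut each window, in order of time, into pieces of weight $1/S$, and discard the remainder. Join each piece to each slot by an edge carrying $S$ times the weight of the piece in that slot. Pieces have fractional degree one and slots at most $sS$. Rounding assigns every piece to a slot in its support, with at most $sS$ pieces per slot.

Now merge the pieces of each window into one vertex, and split each slot into $s$ vertices of degree at most $S$. By König's theorem, this bipartite multigraph splits into $S$ matchings. Each is an $s$-speed schedule, and the pieces of one window lie in different matchings. It remains to count the pieces of $w$ supported inside $I$, which gives the two bounds. ∎

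## 3 Trading Speed for Randomness

Fix integers $k\ge4$, $b\ge2$ and $S\ge1$, and let $L=\lceil\log_bn\rceil$. We use two kinds of windows.

**Main windows.** Multiply $y$ by $A=26k^2b$ and cut each axis into consecutive windows of weight one, the last possibly lighter. They cause load at most $A$.

**Previews.** The *scales* are $h=1,b,\dots,b^L$. Consider a block $J\subseteq(0,T]$ of length $h$ with last slot $e$. Call a page *heavy* for $J$ if $h=b^L$, or if it has mass at least $1-2/k$ in the slots $(e,\,e+(1+2/k)h+2k]$. Each heavy page receives a window of total weight $1/S$, spread uniformly over $J$.

The top scale causes load at most $1/S$. Any other scale causes load at most
$$\frac{(1+2/k)h+2k}{(1-2/k)Sh}\le\frac{k+2}{(k-2)S}+\frac{4k}{h}.$$
Hence the total load is at most
$$26k^2b+8k+1+\frac{k+2}{k-2}\cdot\frac LS. \tag{1}$$

**THEOREM 3.1.** *If the integer $s$ is at least (1), then the uniform lottery on the $S$ schedules given by Lemma 2.2 dominates $y$. Consequently, as $s\to\infty$, a list of $\lceil(1+o(1))\ln n/(s\ln s)\rceil$ schedules suffices.*

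*Proof.* Fix a request $(p,t)$. We have to show $\sum_j(P_j-u_j)\ge0$. Let $\alpha=1/(4k^2bS)$, and let $j_0$ be the first index with $u_{j_0}\ge\alpha$.

The interval $(t,t+j]$ either contains a main window of weight one, or it has weight at least $Au_j/2$ in a single main window. Since $(A/2-1)\alpha\ge3/S$, Lemma 2.2 gives
$$P_j\ge\min\{1,\,u_j+1/S\}\qquad\text{for all } j\ge j_0. \tag{2}$$
If $j_0=1$ we are done, because $u_0=0$. So let $j_0\ge2$ and put $g=\lceil j_0/(4k^2b)\rceil$. Then $g\le j_0/2$ and
$$\sum_{j<j_0}u_j\le\alpha j_0\le g/S.$$

Suppose first that $u_{j_0+kg}\le1-1/k$. By (2), each $j$ with $j_0\le j\le j_0+kg$ has $P_j-u_j\ge1/(kS)$. These terms sum to at least $g/S$, which suffices.

Otherwise, $p$ has mass at least $1-1/k-\alpha\ge1-2/k$ in the slots $t+j_0,\dots,t+j_0+kg$. Let $j_1=j_0-g$, and let $h$ be the largest scale with $2h-1\le j_1$. Then $(t,t+j_1]$ contains a block of length $h$. Let $J$ be the last such block. Its last slot satisfies $e>t+j_1-h$.

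We claim that $p$ is heavy for $J$. This is clear if $h=b^L$. If not, then $j_0\le2j_1<4bh$, so $g\le h/k^2+1$. Therefore
$$e<t+j_0\le t+j_0+kg=t+j_1+(k+1)g\le e+(1+2/k)h+2k,$$
which proves the claim. The preview on $J$ yields $P_j\ge1/S$ for the $g$ indices $j_1\le j<j_0$. Thus $\sum_{j<j_0}(P_j-u_j)\ge0$, and (2) handles the other terms.

For the last statement, take $k=\lceil\ln s\rceil$ and $b=\lfloor s/k^3\rfloor$. Then (1) is at most $o(s)+(1+o(1))\ln n/(S\ln s)$, uniformly in $n$ and $S$. ∎

## 4 The Case of Speed Two

The doubled fractional schedule may fill both channels completely. We first free a small fraction of each slot, and then show that the previews fit into it.

**THEOREM 4.1.** *Every fractional schedule on $n$ pages is dominated by the uniform lottery on a list of $O(\log n)$ schedules of speed two. The length of the list is a power of two, and the list can be computed in expected polynomial time.*

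Throughout this section, $G$ is a sufficiently large absolute constant and a power of two. Let
$$\gamma=1/G,\qquad H=\lceil G^{2/3}\rceil,\qquad R=8G,\qquad\omega=2-\gamma/2 .$$

### 4.1 Windows with Gaps

For each page $p$ we will choose numbers $Z_{p,0},Z_{p,1},\ldots\in\{0,\gamma,\dots,1-\gamma\}$. They define a continuous *phase* $\varphi_p$ on the axis of $p$. It starts at $Z_{p,0}$ and has slope $\omega+\{Z_{p,i+1}-Z_{p,i}\}/R$ on $[iR,(i+1)R]$, where $\{\cdot\}$ denotes the fractional part. On this segment,
$$\varphi_p(v)\equiv\omega v+Z_{p,i}+\frac{v-iR}{R}\,\{Z_{p,i+1}-Z_{p,i}\}\pmod 1. \tag{3}$$
All slopes lie between $\omega$ and $\omega+1/R=2-3\gamma/8$.

We build one system of windows for each *shift* $a\in\{0,\frac14,\frac12,\frac34\}$. A point $v$ is *skipped* if $\{\varphi_p(v)+a\}<\gamma$. For each integer $i$, the points with $\varphi_p(v)+a\in[i+\gamma,i+1)$ form a window. Its weight in a slot is the phase length of its part in that slot, divided by $1-\gamma$. All these windows have weight one, except possibly those cut off by the ends of the axis.

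One unit of unskipped mass produces weight between
$$\frac{\omega}{1-\gamma}\ge2\qquad\text{and}\qquad\frac{2-3\gamma/8}{1-\gamma}\le2+2\gamma. \tag{4}$$
A phase interval of length $\lambda$ has a skipped part of phase length $\gamma\lambda\pm\gamma$. By the bounds on the slope, an axis interval of length $\ell$ therefore contains skipped mass
$$\gamma\ell\pm(\gamma+\gamma\ell/R), \tag{5}$$
whatever the $Z_{p,i}$ are.

### 4.2 Spreading the Gaps

The gaps of different pages must be spread evenly over time. We achieve this by fixing the $Z_{p,i}$ one bit at a time, in the spirit of the bit-wise approach [6].

We use a theorem of Harvey [10, Theorem 2]. *If a real matrix $V$ has entries of absolute value at most one, and all its rows and columns have $\ell_1$-norm at most $K\ge4$, then some sign vector $\chi$ satisfies $\|V\chi\|_\infty=O(\sqrt{K\log K})$.* Its proof applies the local lemma to independent signs, with polynomially many events of weight below $1/2$. The algorithm of Moser and Tardos [13] thus finds $\chi$ in expected polynomial time.

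**LEMMA 4.2.** *The $Z_{p,i}$ can be chosen such that, for each of the four shifts, every block of length $H$ has total load at most $(2-\gamma/8)H$.*

*Proof.* For a shift $a$ and a block $J$, let $M_J\le H$ be the mass of all pages in $J$, and let $X_{a,J}$ be its skipped part. Let the $Z_{p,i}$ be independent and uniform. Then $Z_{p,i}$ is independent of $\{Z_{p,i+1}-Z_{p,i}\}$. By (3), each point is skipped with probability exactly $\gamma$, so $E(X_{a,J})=\gamma M_J$.

We fix the bits in $2\log_2G$ rounds. Each round fixes one bit of every $Z_{p,i}$ with $i$ of a given parity. We maintain that all conditional expectations of the $X_{a,J}$ stay within $\gamma H/16$ of their initial values.

The variable $Z_{p,i}$ affects the skipping only on $[(i-1)R,(i+1)R)$. For $i$ of one parity, these intervals partition the axis. Writing the bits of a round as signs $\chi$, the conditional expectations thus change by $C\chi$ for a matrix $C$.

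The entry of $C$ in row $(a,J)$ and column $(p,i)$ is half the difference of two nonnegative numbers. They are the conditional expectations, for the two values of the bit, of the skipped mass of $p$ lying both in $J$ and in $[(i-1)R,(i+1)R)$. This gives three bounds.

- By (5) with $\ell\le H\le R$, each entry has absolute value at most $2\gamma$.
- Each absolute entry is at most the mean of the two numbers. By (5) with $\ell\le2R$, each column has $\ell_1$-norm at most $4\cdot3\gamma R$.
- For the same reason, each row has $\ell_1$-norm at most the current conditional expectation of $X_{a,J}$, which is at most $2\gamma H$.

Harvey's theorem applies to $C/(2\gamma)$ with $K=6R$. All rounds together cause a change of $O(\gamma\sqrt G\log^{3/2}G)$, which is at most $\gamma H/16$ for large $G$.

In the end, the unskipped mass in $J$ is at most $(1-\gamma)M_J+\gamma H/16\le(1-15\gamma/16)H$. By (4), the load of $J$ is at most $(2-3\gamma/8)(1+\gamma/8)H\le(2-\gamma/8)H$. ∎

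### 4.3 Making Room for the Previews

We modify each of the four systems in three steps. The first is a fractional form of moving overflow to later slots, which is common in rounding algorithms for this problem [2, 4, 11].

**Postponing.** From each window and each slot, remove a fraction $2\gamma$ of the weight. By (4), all loads drop to at most $(1-2\gamma)(2+2\gamma)\le2-\gamma/8$.

The weight removed from a block of length $H$ is at most $2\gamma(2-\gamma/8)H$. The weight left in the next block is at most $(1-2\gamma)(2-\gamma/8)H$. So we can put the removed weight into the next block, keeping it in the same windows, with all loads at most $2-\gamma/8$. No weight moves by more than $2H$ slots.

**Sure broadcasts.** If $y^p_t>3/4$, then by (4) and (5) the windows of $p$ still have weight at least $2(1-2\gamma)(3/4-3\gamma)\ge1$ in slot $t$. Delete this weight, and add a new window of $p$ with weight one in slot $t$. No load increases. For no interval $I$ does the maximum of $x_w(I)$ over the windows of $p$ decrease.

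**Previews.** Let $L=\lceil\log_2n\rceil$ and $\beta=\gamma/(144(L+1))$. The scales are now $h=1,2,\dots,2^L$. Call a page *heavy* for the block $(e-h,e]\subseteq(0,T]$ if $h=2^L$, or if it has mass at least $1/2$ in $(e-2h,e+7h]$. There are at most $18h$ heavy pages. Each receives a window of total weight $\beta$, spread uniformly over the block.

The previews add load at most $18\beta(L+1)=\gamma/8$. Hence all loads are at most two.

### 4.4 Bounding the Delays

Fix a request $(p,t)$. Let $m$ be the first index with $u_m\ge1/2$, and let
$$\sigma=\sum_{j\ge0}\min\{u_j,1-u_j\}=E|D-m|.$$
Note that $f\le m+\sigma$. Also,
$$y^p_{t+m}\le3/4\quad\text{implies}\quad\sigma\ge1/4. \tag{6}$$
Let $\pi_a(j)$ be the largest weight in $(t,t+j]$ of a window of $p$ for shift $a$, before the modifications of Section 4.3. By (4), we have $\pi_a(j)\le3u_j$. The next lemma shows that averaging over the shifts gains an amount proportional to $\sigma$.

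**LEMMA 4.3.** *For all $j$, we have $\frac14\sum_a\pi_a(j)\ge u_j+\frac19\min\{u_j,1-u_j\}$. If $u_j\ge1-\gamma/4$, then $\pi_a(j)=1$ for all $a$.*

*Proof.* Write $u=u_j$ and $\mu=\min\{u,1-u\}$. The slots $(t,t+j]$ cover a phase interval of length at least $\lambda=\omega u$. Fix a subinterval of length exactly $\lambda$. Let $\delta\le1/2$ be the distance from its midpoint to the nearest centre of a gap for shift $a$.

The window next to this gap, on the side of the midpoint, overlaps the subinterval in length at least
$$\min\{\delta+\tfrac\lambda2,\,1-\tfrac\gamma2\}-\max\{\delta-\tfrac\lambda2,\,\tfrac\gamma2\}=\min\{1-\gamma,\ \lambda,\ \delta+\tfrac\lambda2-\tfrac\gamma2\}.$$
Dividing by $1-\gamma$ gives
$$\pi_a(j)\ge\min\left\{1,\ 2u,\ u+\frac{\delta+3\gamma u/4-\gamma/2}{1-\gamma}\right\}.$$
For $u\ge1-\gamma/4$, the right-hand side equals one.

At least three of the four shifts have $\delta\ge1/8$, and for these $\pi_a(j)\ge u+\min\{\mu,1/9\}$. For any shift, we have $\pi_a(j)\ge u$ if $u\ge2/3$, and $\pi_a(j)\ge u-\min\{u,\gamma\}$ otherwise. In both cases $\pi_a(j)\ge u-\min\{\mu,1/9\}$. The average thus exceeds $u$ by at least $\frac12\min\{\mu,1/9\}\ge\mu/9$. ∎

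*Proof of Theorem 4.1.* Let $\pi^*_a(j)$ be the largest weight in $(t,t+j]$ of a window of $p$ in the final system. Let $\rho_a(j)=\min\{\pi_a(j),\pi_a^*(j)\}$.

We first bound the loss from postponing, claiming that
$$\sum_j(\pi_a(j)-\rho_a(j))\le\sigma/18. \tag{7}$$
If $y^p_{t+m}>3/4$, the sure broadcast makes all terms with $j\ge m$ vanish. Each other term is at most $2\gamma\pi_a(j)\le6\gamma u_j$, so the sum is at most $6\gamma\sigma$.

Otherwise, observe that $\pi_a(j)$ is always attained by one of the first two windows having weight after $t$. Indeed, once a later window meets $(t,t+j]$, the second one lies inside with weight one. Each of the two has weight at most $2\gamma$ postponed, by at most $2H$ slots. So the sum is at most $8\gamma H$, which by (6) is at most $32\gamma H\sigma$. For large $G$, both cases give (7).

Next we show that the total gain
$$\Gamma=\frac14\sum_a\sum_j(\pi^*_a(j)-u_j)$$
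is at least $\beta f/216$. By Lemma 4.3 and (7),
$$\Gamma\ge\frac{\sigma}{18}+\frac14\sum_a\sum_j(\pi^*_a(j)-\rho_a(j)), \tag{8}$$
and all terms of the last sum are nonnegative.

Let $m=1$. If $y^p_{t+1}>3/4$, every schedule given by Lemma 2.2 serves the request with delay $1\le f$, and we may disregard it. Otherwise (6) gives $f\le5\sigma$, and so $\Gamma\ge f/90$.

Let $m\ge2$. Take the largest scale $h$ with $2h-1\le\lfloor m/2\rfloor$, and the first block $(e-h,e]$ of this length with $e-h\ge t$. Then $e\le t+\lfloor m/2\rfloor$. If $h<2^L$, then $m<8h$, so $(t,t+m]\subseteq(e-2h,e+7h]$. Hence $p$ is heavy for the block in any case.

It follows that $\pi^*_a(j)\ge\beta$ for the at least $m/2$ indices $\lfloor m/2\rfloor\le j<m$. Since $\sum_{j<m}\rho_a(j)\le3\sigma$, inequality (8) yields
$$\Gamma\ge\frac\sigma{18}+\max\Big\{0,\frac{\beta m}2-3\sigma\Big\}\ge\frac\sigma{18}+\frac1{108}\Big(\frac{\beta m}2-3\sigma\Big)\ge\frac{\beta f}{216}.$$

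Finally, apply Lemma 2.2 to each of the four systems, with $S$ the least power of two that is at least $12\cdot216\,G/\beta$. This gives a list of $4S=O(\log n)$ schedules. Among the $S$ schedules for shift $a$, the fraction broadcasting $p$ in $(t,t+j]$ is at least $\pi^*_a(j)-2/S$. It equals one if $\pi_a^*(j)=1$.

The first index $j^*$ with $u_{j^*}\ge1-\gamma/4$ satisfies $f\ge j^*\gamma/4$. By Lemma 4.3, we have $\pi^*_a(j)=1$ for all $j\ge j^*+2H$. So at most $4Gf+2H\le6Gf$ indices suffer the error $2/S$. The expected delay is therefore at most $f-\Gamma+12Gf/S\le f$. ∎

## 5 Lower Bounds

Both lower bounds use one family of instances, with integer parameters $q,N,M\ge1$ and $B\ge2$. Let $d_j=2qB^j$ for $0\le j\le N$. Time is divided into *frames* of $F=q+N$ slots, numbered $1-d_N,\dots,M$.

There are *teams* $i=1,\dots,M$, each having $q$ pages numbered $1,\dots,q$. The *span* of team $i$ consists of the frames $i-d_N,\dots,i$. Teams whose numbers agree modulo $d_N+1$ use the same pages, and their spans are disjoint. So $q(d_N+1)\le3q^2B^N$ pages suffice.

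For $1\le j\le N$, the request $r(i,c,j)$ asks for page $c$ of team $i$ and arrives just before frame $i-d_j$.

Every coloring $\kappa$ of the teams with $q$ colors defines a 1-speed schedule. The first $q$ slots of frame $i$ broadcast all pages of team $i$. Slot $q+j$ of frame $i-d_j$ broadcasts page $\kappa(i)$ of team $i$. In this schedule,
$$r(i,c,j)\text{ has delay at most }F\text{ if }\kappa(i)=c,\text{ and at most }F(d_j+1)\text{ otherwise.} \tag{9}$$

In an arbitrary schedule, consider a broadcast of a page of team $i$ in frame $i-x$, where $1\le x\le d_N$. We say that it has *lead* $x$. Each broadcast has a lead for at most one team. Let $x$ be the largest lead at most $d_j$ among the broadcasts of page $c$ of team $i$, with $x=0$ if there is none. Then
$$r(i,c,j)\text{ has delay greater than }F(d_j-x). \tag{10}$$

### 5.1 The Size of a Lottery

**THEOREM 5.1.** *For all integers $n,s\ge2$ and $k\ge4$,*
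$$S^*(n,s)\ge\frac{1-3/k}{s}\left(\frac{\ln n}{\ln(6k^2s+3)}-2\right).$$
*This holds even for fractional schedules that are averages of 1-speed schedules.*

*Proof.* Let $B=2k^2s+1$ and $N=\lfloor\ln n/\ln(3B)\rfloor-1$. We may assume $N\ge1$. Put $q=kN$ and $M=kd_N$. The number of pages used is at most $3k^2N^2B^N\le(3B)^{N+1}\le n$.

Let $y$ be the average of the schedules of the $q$ constant colorings. By the union bound, the fractional delay of a request is at most its average delay in these schedules. By (9), for $r(i,c,j)$ this is at most
$$F\big(1+(1-1/q)d_j\big)\le Fd_j\big(1-1/(2q)\big).$$

Suppose that an $s$-speed lottery with probabilities $p_1,\dots,p_S$ dominates $y$. Take a broadcast of page $c$ of team $i$ that has lead $x$ in schedule $\nu$. Let it pay $\min\{1,\,2qp_\nu x/d_j\}$ to each request $r(i,c,j)$ with $d_j\ge x$.

By (10) and domination, the expected largest lead at most $d_j$ is at least $d_j/(2q)$. Hence every request receives at least one in total. On the other hand, a broadcast in schedule $\nu$ pays at most
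$$1+2qp_\nu(B^{-1}+B^{-2}+\cdots)=1+\frac{2qp_\nu}{B-1}.$$
Each schedule has at most $sF(M+d_N)$ broadcasts in the frames, so
$$MqN\le sF(M+d_N)\Big(S+\frac{2q}{B-1}\Big).$$
Substituting the parameters gives
$$S\ge\frac Ns\left(\Big(\frac k{k+1}\Big)^2-\frac1k\right)\ge\Big(1-\frac3k\Big)\frac Ns.\qquad∎$$

Together with $S^*(n,s)\ge1$, the choice $k=4$ gives the first lower bound of Theorem 2.1. The choice $k=\lceil\ln s\rceil$ gives the second, since the additive term $2/s$ is at most $(2/s)S^*(n,s)$. This completes the proof of Theorem 2.1.

### 5.2 Delay Budgets for Several Clients

Now let a list of requests be partitioned among clients, each having a *budget* for the total delay of its requests. Different clients may issue identical requests. If one 1-speed schedule meets all budgets, how much speed do we need to find a schedule that does? For a single client, speed two suffices [7].

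We use the following case of a theorem of Guruswami and Lee [9]. *For all fixed $q\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish two kinds of $2q$-uniform hypergraphs. The first kind has a $q$-coloring in which every edge contains every color. The second kind has no independent set containing an $\varepsilon$-fraction of the vertices.*

**THEOREM 5.2.**

*(a) If some 1-speed schedule meets all budgets, then a schedule of speed $(1+o(1))\ln n/\ln\ln n$ meeting all budgets can be found deterministically. The running time is polynomial in $n$, the input size and the last arrival time.*

*(b) For every $\eta>0$ and every sufficiently large fixed $n$, it is NP-hard to distinguish instances whose budgets can be met at speed one from instances whose budgets cannot be met at speed $\lfloor(1-\eta)\ln n/\ln\ln n\rfloor$. This holds with arrival times given in unary.*

*Proof.* (a) We may stop $n$ slots after the last arrival. Besides $y$, use variables $0\le x_{r,j}\le y^p_{t+j}$ with $\sum_{j\ge1}x_{r,j}=1$ for each request $r=(p,t)$ of the instance. For each client, require that the sum of $\sum_j j\,x_{r,j}$ over its requests is at most its budget. This LP is feasible, and the fractional delay of $r$ is at most $\sum_jj\,x_{r,j}$. Apply Theorem 3.1 with $S=1$.

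(b) Assume $\eta<1$. Let $k=\lceil4/\eta\rceil$, $q=kN$ and $B=4q$, where $N$ is maximal subject to $3q^2B^N\le n$. Then $N=(1-o(1))\ln n/\ln\ln n$.

Take a hypergraph from the theorem of Guruswami and Lee with $\varepsilon=1/k$, and let its vertices be the teams. By taking disjoint copies, we may assume $M\ge kd_N$. For each edge $e$, color $c$ and level $1\le j\le N$, create a client with the requests $r(i,c,j)$, $i\in e$. Its budget is $F(2q+(2q-1)d_j)$.

If a coloring puts every color into every edge, then by (9) its schedule meets all budgets.

Conversely, let the hypergraph be of the second kind, and let an $s$-speed schedule meet all budgets. Fix $c$ and $j$. Let $U$ be the set of teams whose page $c$ has no broadcast with lead in $(d_{j-1},d_j]$. If $U$ contained an edge, then by (10) the corresponding client would have total delay greater than
$$2qF(d_j-d_{j-1})\ge F(2q+(2q-1)d_j),$$
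where we used $d_j=4qd_{j-1}\ge2q(d_{j-1}+1)$. So $U$ is independent, and $|U|<M/k$.

Different triples $(i,c,j)$ require different broadcasts. Therefore $(1-1/k)MqN\le sF(M+d_N)$, which gives $s\ge(1-3/k)N$. For large $n$, this exceeds $(1-\eta)\ln n/\ln\ln n$. ∎
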